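# Characterizing Bounded-Memory Apprenticeship Learning across Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which hypothesis classes admit efficient apprenticeship learning, and efficient mistake-bounded prediction, when the learner has polynomial memory. For classes with polynomial-size descriptions and a mild regularity property, one combinatorial quantity governs both problems. We call it the *masked star number*. It gives the required memory up to polynomial factors in the other parameters and a change in accuracy. When noise makes the same outcomes possible under every hypothesis, the classes learnable from an arbitrary teacher are exactly those learnable with no teacher. A teacher who stays silent unless the agent is wrong removes this barrier. We apply the characterization to stochastic object-oriented MDPs.

## 1. Introduction

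A demonstration can spare a student an exponential search. Walsh et al. (2010) turned this observation into a general theory for reinforcement learning. They defined the *mistake-bounded predictor* (MBP), an online learner that sees noisy labels and makes only polynomially many inaccurate predictions in its lifetime. They showed that an MBP for the dynamics yields an apprentice that needs only polynomially many corrections from its teacher. This covers domains, such as a combination lock, that no agent can explore efficiently by itself.

Their condition is only sufficient, and each of their examples beyond autonomous learning has a deterministic core. Their rule for composing learners excludes overlapping outcomes, and they left stochastic object-oriented MDPs (OOMDPs) open. We ask exactly how far the theory extends.

The question needs a resource bound, because with unlimited storage every class considered here has an MBP. We bound memory. The KWIK ("knows what it knows") and mistake-bound learners from which Walsh et al. build their agents need to remember only polynomially many examples. The same polynomial bound holds for any method that maintains polynomially many parameters of polynomial precision.

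Our answer is stated in terms of *stars*. A star consists of a central hypothesis and many alternatives, each differing from the center at an input of its own. It is *masked* if no alternative produces, at its own input, an outcome that the center considers impossible. We prove the following characterizations, where the two apprenticeship rows and the autonomous row concern all tasks built from the class.

| Learning problem, with polynomial memory | Efficiently solvable |
|---|---|
| Autonomous learning | iff stars have polynomial size |
| Mistake-bounded prediction | iff masked stars have polynomial size |
| Apprenticeship with an arbitrary teacher | iff masked stars have polynomial size |
| Apprenticeship with a teacher who speaks exactly when needed | always |

Thus an arbitrary teacher's advantage over exploration comes entirely from outcomes that refute a hypothesis outright. If noise rules out such outcomes, the first three rows coincide.

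The main technical contribution is a predictor whose memory is linear in the masked star number and whose lifetime mistake bound does not depend on that number. Our lower bounds are unconditional. We make no claims about running time.

## 2. Terminology

This section defines the classes, the learning protocols, and the quantities that characterize them.

### 2.1. Hypothesis Classes and Tasks

A *hypothesis* $f$ assigns to each input $x\in X$ a distribution $f(x)$ over outcomes in $Y$. The truth $f^*$ lies in a known class $\mathcal F$. Hypotheses, inputs and outcomes have $n$-bit names, so $|\mathcal F|,|X|,|Y|\le 2^n$.

We measure accuracy by the Hellinger metric,
$$d(p,q)^2=\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2\le 2.$$
It satisfies $d^2/2\le \mathrm{TV}\le d$ and $d^2\le\mathrm{KL}$, and $d^2$ is subadditive over independent draws.

**Definition 1.** Hypothesis $g$ **masks** $f$ at $x$ if the support of $f(x)$ is contained in that of $g(x)$. For $\kappa\ge1$, a class is **$\kappa$-regular** if, for all $f,g,x$:

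- when $g$ masks $f$ at $x$, we have $f(x)\le\kappa\,g(x)$ pointwise;
- otherwise, $f(x)$ gives probability at least $1/\kappa$ to outcomes outside the support of $g(x)$.

A class is **noisy** if all of its hypotheses mask one another at every input.

Deterministic classes are 1-regular. More generally, a class is $\kappa$-regular if all its nonzero probabilities are at least $1/\kappa$, or if all its likelihood ratios are at most $\kappa$.

A *task* is a known finite episodic environment of horizon $H$ that calls on $f^*$. Each state–action pair is assigned either an input $x$ or a blank. Executing a pair with input $x$ produces an observed outcome $y\sim f^*(x)$. The reward and next state are drawn from a known distribution given the state, the action and the outcome, if any. Every possible episode has total reward in $[0,1]$. An ordinary class of MDPs is the case $x=(s,a)$, $y=(r,s')$.

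Let $J_g(\pi)$ be the value of policy $\pi$ from the current start state when outcomes follow $g$, which need not belong to $\mathcal F$. A step-by-step coupling gives the usual simulation bound on the trajectory laws:
$$|J_g(\pi)-J_{g'}(\pi)|\le \mathrm{TV}(\mathbb P^\pi_g,\mathbb P^\pi_{g'})\le \mathbb E^\pi_g\sum_{j=1}^H\mathrm{TV}\big(g(x_j),g'(x_j)\big).\tag{1}$$
Blank steps contribute zero to all such sums.

We also use two standard consequences of Ville's inequality. Let $I_t\in\{0,1\}$ have conditional mean $p_t$ given the past. Each of the following holds with probability at least $1-\delta$, simultaneously for all initial segments of time:
$$\textstyle\sum I_t\le 2\sum p_t+\ln\frac1\delta,\qquad \sum p_t\le 2\sum I_t+2\ln\frac1\delta.\tag{2}$$

### 2.2. Three Learning Protocols

A learner has *memory $S$* if it carries at most $S$ bits from one round or episode to the next. It may use a clock, fresh random bits, and the descriptions of the class and task for free. Throughout, $\epsilon,\delta\in(0,1)$.

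The first two definitions follow Walsh et al. (2010). We make explicit that inputs and start states form an arbitrary infinite sequence fixed in advance.

**Definition 2.** A predictor sees $x_t$, announces a distribution, and then sees $y_t\sim f^*(x_t)$. It makes a *mistake* if its announcement is farther than $\epsilon$ from $f^*(x_t)$. It is an **MBP** with bound $B$ if, for every $f^*$ and every input sequence, it makes at most $B$ mistakes in its lifetime with probability at least $1-\delta$.

In the apprenticeship protocol, the agent sees a start state and executes a policy $\pi_A$. The teacher has a policy $\pi_T$, which may be stochastic and may depend on $f^*$. After the episode, the teacher may supply a *trace*, which is a fresh run of $\pi_T$ from the same start state. Its decision to do so may depend on $f^*$, the episode number, $\pi_A$ and the events of that episode. The trace is *valid* if $J_{f^*}(\pi_T)>J_{f^*}(\pi_A)+\epsilon$.

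**Definition 3.** An agent is **PAC-MDP-Trace** for a task, with bound $B$, if for every $f^*$, teacher and sequence of start states, it receives at most $B$ valid traces in its lifetime with probability at least $1-\delta$.

**Definition 4.** An agent learns a task **autonomously** in $N$ episodes if, for every $f^*$ and every fixed start state, it runs at most $N$ episodes without a teacher and returns an $\epsilon$-optimal policy with probability at least $1-\delta$.

### 2.3. Stars

**Definition 5.** An **$\epsilon$-star** of size $m$ consists of a center $f_0\in\mathcal F$ and pairs $(f_i,x_i)\in\mathcal F\times X$, for $1\le i\le m$, such that for every $i$,
$$d\big(f_i(x_i),f_0(x_i)\big)>\epsilon,\qquad \sum_{j\ne i}d\big(f_i(x_j),f_0(x_j)\big)^2\le\epsilon^2 .$$
The sum is the *leakage* of $f_i$. The star is **masked** if $f_0$ masks $f_i$ at $x_i$ for every $i$. The **star number** $\mathfrak s(\epsilon)$ is the largest size of an $\epsilon$-star. The **masked star number** $\mathfrak m(\epsilon)$ is the largest size of a masked one.

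The $f_i$ in a star are necessarily distinct, so $\mathfrak m\le\mathfrak s\le2^n$. Deterministic classes have $\mathfrak m=0$, and noisy classes have $\mathfrak m=\mathfrak s$. The star number is due to Hanneke & Yang (2015), and a scale-sensitive form to Foster et al. (2021a).

**Proposition 1.** *For $0<\lambda\le1$, every star of size $m$ has a substar of size at least $m\lambda/8$ in which every leakage is at most $\lambda$.*

*Proof.* Leakages in a nonempty star are at most $\epsilon^2\le2$. Keep each index independently with probability $\lambda/4$. A kept index has expected leakage at most $\lambda/2$ among the kept indices, so its leakage is at most $\lambda$ with probability at least $1/2$. Discard the indices for which this fails. The expected number remaining is at least $m\lambda/8$. □

## 3. Efficiency Results

We now state and prove the characterization. Below, "poly" denotes a fixed polynomial in $n,\kappa,H,1/\epsilon$ and $\ln(1/\delta)$ that does not otherwise depend on the class or the task. In the lower bounds, $B,S,N$ are positive integers and $\delta=1/10$.

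**Theorem 1.** *Let $\mathcal F$ be $\kappa$-regular.*

**(a) Prediction.** *There is a deterministic MBP with bound* poly *and memory* $\mathrm{poly}\cdot(1+\mathfrak m(\epsilon/4))$. *Every MBP with bound $B$ and memory $S$ satisfies*
$$\mathfrak m(2\epsilon)\le10^6\,\kappa B^2S.$$

**(b) Apprenticeship.** *Every task has a PAC-MDP-Trace agent with bound* poly *and memory* $\mathrm{poly}\cdot(1+\mathfrak m(\frac{\epsilon}{16H}))$. *If every one-step, two-action task has a PAC-MDP-Trace agent with accuracy $\epsilon^2/20$, bound $B$ and memory $S$, then*
$$\mathfrak m(\epsilon)=O\big(\kappa^2BS(B+\epsilon^{-4})\big).$$

**(c) Autonomy.** *Every task can be learned autonomously in* $\mathrm{poly}\cdot(1+\mathfrak s(\frac{\epsilon}{16H}))^2$ *episodes. If $N$ episodes suffice for accuracy $\epsilon^2/20$ in every two-action task of horizon $n$, then*
$$\mathfrak s(\epsilon)=O\big(N(N^2+\epsilon^{-4})\big).$$

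Consider a family of classes indexed by $n$, with $\kappa$ polynomial in $n$. Call learning *efficient* if the memory and the number of mistakes, valid traces or episodes are polynomial in $n,H,1/\epsilon,1/\delta$, uniformly over tasks. The autonomous agent below stores at most one sample per episode, so Theorem 1 gives the following.

**Corollary 1.** *For such a family, the following are equivalent:*

1. *It is efficiently MBP learnable.*
2. *It is efficiently PAC-MDP-Trace learnable.*
3. *$\mathfrak m(\epsilon)$ is bounded by a polynomial in $n$ and $1/\epsilon$.*

*Efficient autonomous learning is possible if and only if $\mathfrak s(\epsilon)$ has such a bound. For noisy classes, it is therefore equivalent to each of 1–3.*

The corollary concerns all tasks built from a class. In one particular task, a single trace can still save exponentially many episodes.

### 3.1. Outliers and Tests

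Fix a nonempty set $V\subseteq\mathcal F$ of surviving hypotheses and a scale $\alpha\in(0,1)$. For $f\in V$, let the *radius* $r_f(x)$ be the least $r$ such that more than half of the $g\in V$ satisfy $d(f(x),g(x))\le r$. Three facts follow.

- **(R1)** $d(f(x),g(x))\le r_f(x)+r_g(x)$, because two strict majorities intersect.
- **(R2)** $r_g(x)\le r_f(x)+d(f(x),g(x))$.
- **(R3)** At least half of the $g\in V$ satisfy $d(f(x),g(x))\ge r_f(x)$.

The *consensus* $h_V(x)$ is $f(x)$ for an $f\in V$ of least radius at $x$. All ties in this paper are broken by a fixed rule. By (R1),
$$d(h_V(x),f(x))\le2r_f(x)\quad\text{for every }f\in V.\tag{3}$$

Call $(f,x)\in V\times X$ an *outlier* if $r_f(x)>\alpha$. Call an outlier *hidden* if at least half of $V$ masks $f$ at $x$. The next lemma says that, without large stars, an input that exposes one outlier also carries information about others.

**Lemma 1.** *Let $\theta=\min(\alpha^2/4,\,1/\kappa)$ and $\tau=\theta/(16\,\mathfrak m(\alpha/2)+8)$. If $(f,x)$ and $(f',x')$ are independent draws from any distribution on hidden outliers, then*
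$$\mathbb E\,r_f(x')^2\ge\tau.$$
*The same holds for distributions on all outliers if $\mathfrak s$ replaces $\mathfrak m$.*

*Proof.* Put $\mu=\mathbb E\,r_f(x')^2$ and $N=2\mathfrak m(\alpha/2)+1$. Draw independent pairs $(f_i,x_i)$ for $0\le i\le N$. Call $i\ge1$ *good* if
$$r_{f_0}(x_i)^2<\theta\quad\text{and}\quad\sum_{j\ge1,\,j\ne i}d\big(f_i(x_j),f_0(x_j)\big)^2\le\alpha^2/4.$$
By (R1), each summand has mean at most $4\mu$. By Markov's inequality, $i$ fails to be good with probability at most $4N\mu/\theta$.

For good $i$, (R2) gives $d(f_i(x_i),f_0(x_i))>\alpha/2$. Moreover, more than half of the $g\in V$ have $d(g(x_i),f_0(x_i))^2<1/\kappa$. Such a $g$ puts less than $1/\kappa$ mass outside the support of $f_0(x_i)$, so by regularity $f_0$ masks it there. Since $(f_i,x_i)$ is hidden, one of these $g$ masks $f_i$. Hence $f_0$ masks $f_i$ at $x_i$.

The good indices therefore form a masked $(\alpha/2)$-star, and there are always fewer than $N/2$ of them. Thus $4N\mu/\theta\ge1/2$, which is the claim. For general outliers, omit the masking step. □

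A *buffer* $R$ is a list of samples $(x,y)$. Define the *load* of $f$ and the distance on $R$ by
$$L_R(f)=\sum_{(x,y)\in R}r_f(x)^2,\qquad \|f-g\|_R^2=\sum_{(x,y)\in R}d(f(x),g(x))^2 .$$
Fix $\beta\ge1$ and put $K=16\beta^2$. To *test* $R$, find a maximum-likelihood hypothesis $\hat f\in V$ and form
$$V_R=\{g\in V:\|g-\hat f\|_R\le\beta\}.$$
The test *fires* if $|V_R|\le\frac23|V|$. It is *sound* if $f^*\in V_R$.

**Lemma 2.** *Suppose $f^*\in V$.*

1. *If, given its inputs, the outcomes in $R$ are independent draws from $f^*$, then the test is unsound with probability at most $2^ne^{-\beta^2/2}$.*
2. *A sound test fires whenever $L_R(f^*)>K$.*

*Proof.* The square root of the likelihood ratio of $g$ to $f^*$ has mean
$$\prod_{(x,y)\in R}\Big(1-\tfrac12d(g(x),f^*(x))^2\Big)\le e^{-\|g-f^*\|_R^2/2}.$$
Markov's inequality and a union bound over $g$ give the first claim.

For the second, write $L=L_R(f^*)$. Let $u(g)$ be the sum of $r_{f^*}(x)^2$ over the entries where $d(g(x),f^*(x))\ge r_{f^*}(x)$. Then $0\le u(g)\le L$, and by (R3) the average of $u$ over $V$ is at least $L/2$. So at least a third of $V$ has
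$$\|g-f^*\|_R^2\ge u(g)\ge L/4>4\beta^2.$$
In a sound test, all members of $V_R$ lie within $2\beta$ of $f^*$, so this third is excluded. □

### 3.2. A Predictor with Small Memory

The predictor cannot recognize its own mistakes, which may be scattered among arbitrarily many correct predictions. It uses three devices.

- Outliers that are not hidden are caught by waiting for a revealing outcome.
- A buffer $R$ retains every sample that could still be a hidden mistake.
- Buffers $G_1,\dots,G_n$ limit how often $R$ changes. Without them, an infinite lifetime could force infinitely many tests, and one would eventually be unsound.

Set $\alpha=\epsilon/2$ and take $\tau$ from Lemma 1. A sample $(x,y)$ is a *surprise* if at least a $1/(4\kappa)$ fraction of $V$, but not all of $V$, gives $y$ probability zero at $x$.

The buffers $G_\ell$ determine a sequence of *levels*. Start with $W_1=V$. For $\ell=1,\dots,n$:

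- Let $A_\ell=\{f\in W_\ell:L_{G_\ell}(f)\le K\}$.
- Call $x$ *useful at level $\ell$* if $A_\ell\neq\emptyset$ and the average of $r_f(x)^2$ over $f\in A_\ell$ is at least $\tau/2$.
- Let $W_{\ell+1}$ consist of those $f\in A_\ell$ for which $(f,x)$ is a hidden outlier for some $x\in X$ that is not useful at level $\ell$.

---

**Algorithm 1** The Sieve Predictor

Start with $V=\mathcal F$. A *phase* is a period during which $V$ is constant. All buffers are empty at the start of each phase. On input $x$:

1. Predict $h_V(x)$ and observe $y$.
2. If $(x,y)$ is a surprise, remove from $V$ the hypotheses that give it probability zero, and end the round.
3. If $x$ is useful at no level, end the round.
4. *Accept* the sample. With $\ell$ the first level at which $x$ is useful, add $(x,y)$ to $G_\ell$ and to $R$, and empty $G_{\ell+1},\dots,G_n$.
5. Test $G_\ell$ and then $R$. If a test fires, replace $V$ by the set that it produced, and end the round.
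6. Compute the loads $L_R$. Keep an entry $(x',y')$ of $R$ exactly when $(f,x')$ is a hidden outlier for some $f$ with $L_R(f)\le K$.

---

**Lemma 3.** *Let $M=\lceil 2(K+2)\tau^{-1}\ln((K+2)2^n)\rceil$. The following hold for every sequence of samples.*

1. *If $L_{G_\ell}(f)\le K$ for all $\ell$ and $(f,x)$ is a hidden outlier, then $x$ is useful at some level.*
2. *No buffer ever has more than $M$ entries.*
3. *At most $(M+1)^n$ samples are accepted in a phase.*

*Proof.* (1) Suppose $W_{\ell+1}\ne\emptyset$. Pair each $f\in W_{\ell+1}$ with an input that witnesses its membership, and apply Lemma 1 to the uniform distribution on these pairs. None of these inputs is useful at level $\ell$, so
$$\tau\le\mathbb E\,r_f(x')^2<\frac{|A_\ell|}{|W_{\ell+1}|}\cdot\frac\tau2 .$$
Thus $|W_{\ell+1}|<|W_\ell|/2$, and it follows that $W_{n+1}=\emptyset$. If the given $x$ were useful at no level, induction would place the given $f$ in $W_{n+1}$.

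(2) Let $R'$ be what remains of $R$ after Step 6, and suppose it is nonempty. Pair each entry with a hypothesis that justified keeping it. Lemma 1, applied to the uniform distribution on these pairs, gives $\tau\le K/|R'|$. So $R$ never has more than $K/\tau+1\le M$ entries.

Between consecutive emptyings of $G_\ell$, the set $W_\ell$ is fixed, since it depends only on $V$ and the earlier buffers. Consider
$$\Phi=\sum_{f\in A_\ell}\big(K+2-L_{G_\ell}(f)\big).$$
Each term lies in $[2,K+2]$. Adding $x$ to $G_\ell$ either lowers the term of $f$ by $r_f(x)^2\le2$ or removes the term. In both cases it lowers $\Phi$ by at least $r_f(x)^2$. Since $x$ is useful, the total decrease is at least
$$|A_\ell|\,\frac{\tau}{2}\ge\frac{\tau}{2(K+2)}\,\Phi.$$
Initially $\Phi\le(K+2)2^n$, and an addition requires $\Phi\ge2$. So there are at most $M$ additions.

(3) Each acceptance increases the vector $(|G_1|,\dots,|G_n|)\in\{0,\dots,M\}^n$ in lexicographic order. □

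*Proof of the upper bound in Theorem 1(a).* For later use, we allow slightly more general inputs. In round $t$, an input or a blank is drawn from a distribution that depends only on $t$ and the current $V$. Blanks are skipped.

*Phases.* The set $V$ is never empty. A surprise multiplies its size by at most $1-1/(4\kappa)$, and a firing test by at most $2/3$. So there are at most $3\kappa n$ surprises, $2n$ firings and $6\kappa n$ phases.

*Soundness.* Condition on the history up to the start of a phase with $f^*\in V$. Generate all future samples as though $V$ never changed, and run the buffer operations on them with Steps 2 and 5 omitted. This run agrees with the real one until the phase ends.

In this run, the positions held by each buffer depend only on the inputs. Given the inputs, the outcomes are independent draws from $f^*$. The proof of Lemma 3 applies to the run, so it produces at most $2(M+1)^n$ buffers to be tested. By Lemma 2, all tests in all phases are sound except with probability
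$$12\kappa n\,(M+1)^n\,2^ne^{-\beta^2/2}.$$
Since $\mathfrak m\le2^n$, we have $\ln(M+1)=O(n+\ln(\kappa\beta/\epsilon))$. We can therefore make this probability at most $\delta/2$ with
$$\beta^2=O\Big(n\big(n+\ln\tfrac{\kappa}{\epsilon\delta}\big)\Big).$$
Surprises never remove $f^*$, so on the event that all tests are sound, $f^*$ stays in $V$. By (3), a mistake at $x$ then makes $(f^*,x)$ an outlier. We count the two kinds of outlier separately.

*Hidden outliers.* A buffer is tested whenever it grows. By Lemma 2, as long as the phase continues, $f^*$ has load at most $K$ on every buffer. By Lemma 3(1), each input at which $f^*$ is a hidden outlier is accepted, unless its sample is a surprise. Step 6 never deletes it, because $f^*$ justifies keeping it. Each such entry adds more than $\alpha^2$ to $L_R(f^*)$. So each phase has at most $K/\alpha^2+1$ such rounds.

*Other outliers.* If the outlier $(f^*,x)$ is not hidden, more than half of $V$ fails to mask $f^*$ at $x$. By regularity, the fraction of $V$ that gives $y\sim f^*(x)$ probability zero has mean at least $1/(2\kappa)$. The sample is therefore a surprise with probability at least $1/(4\kappa)$. By (2), except with probability $\delta/2$, there are at most $4\kappa(6\kappa n+2\ln(2/\delta))$ such rounds.

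Adding the two counts, the lifetime number of mistakes is
$$O\Big(\frac{\kappa^2n^2}{\epsilon^2}\big(n+\ln\tfrac{\kappa}{\epsilon\delta}\big)\Big).$$

*Memory.* The predictor stores its current buffers, the past surprises, and the buffers whose tests fired. The last two, kept in order, determine $V$. These amount to $O(nM+\kappa n)$ samples of $O(n)$ bits each, and $M\le\mathrm{poly}\cdot(1+\mathfrak m(\epsilon/4))$. □

### 3.3. Acting with and without a Teacher

The apprentice follows the Explore-Exploit-Explain argument of Walsh et al. (2010). We pass only one step of each episode to the predictor, since later inputs within an episode depend on earlier outcomes.

*Proof of the upper bound in Theorem 1(b).* Run Algorithm 1 with accuracy $\epsilon/(4H)$, and let $B_0$ be its mistake bound. In each episode, execute a policy $\pi_A$ that is optimal for $h_V$. Choose a uniformly random step, and toss a fair coin to choose between the agent's run and the teacher's trace. Give the chosen sample to the predictor, or give a blank if it does not exist. The law of this input depends only on the episode number and $V$, and its outcome follows $f^*$.

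Let $p_t$ be the conditional probability of a valid trace in episode $t$. If $p_t>0$, then $J_{f^*}(\pi_T)>J_{f^*}(\pi_A)+\epsilon$, whereas $J_{h_V}(\pi_T)\le J_{h_V}(\pi_A)$. So $h_V$ misjudges one of the two policies by more than $\epsilon/2$.

By (1), a run of that policy contains in expectation at least $\epsilon/4$ steps at which $d(h_V(x),f^*(x))>\epsilon/(4H)$. The predictor thus makes a mistake with conditional probability at least $p_t\,\epsilon/(8H)$. The two inequalities in (2) now bound the number of valid traces by $O\big((H/\epsilon)(B_0+\ln(1/\delta))\big)$, with probability at least $1-3\delta$. Rescale $\delta$. □

Without a teacher, the agent must find its own informative inputs. The unmasked form of Lemma 1 lets it do so.

*Proof of the upper bound in Theorem 1(c).* Set $\alpha=\epsilon/(8H)$ and take $\tau$ from the unmasked form of Lemma 1. Given $V$, write $h=h_V$. Call $f\in V$ *exposed* if some deterministic policy $\pi_f$, run in the model $h$, meets an input with $r_f(x)>\alpha$ with probability at least $\epsilon/4$.

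Suppose $f^*\in V$ is not exposed. By (3), the runs of any policy under $h$ and $f^*$ can be coupled to agree except with probability $\epsilon/4+2\alpha H=\epsilon/2$. An optimal policy for $h$ is then $\epsilon$-optimal.

Now let $\nu$ be any distribution on exposed hypotheses. Draw $f\sim\nu$, and let $x$ be the first input with $r_f(x)>\alpha$ in a run of $\pi_f$ under $h$, conditioned on there being one. Lemma 1 applies to this pair. Removing the conditioning gives
$$\mathbb E_{f,f'\sim\nu}\,\mathbb E_h^{\pi_{f'}}\max_jr_f(x_j)^2\ge\epsilon\tau/4 .$$
By the minimax theorem, a single mixture $p$ of deterministic policies satisfies $\mathbb E_h^p\max_jr_f(x_j)^2\ge\epsilon\tau/4$ for every exposed $f$.

The maximum is at most $2$ and at most $\sqrt2\sum_jr_f(x_j)$. By (1) and (3),
$$\mathbb E_h^p\max_jr_f(x_j)^2\le(\sqrt2+4)\,\mathbb E^p_f\sum_jr_f(x_j).$$
So if $f^*$ is exposed, Jensen's inequality shows that a uniformly random step of a real run of $p$ has
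$$\mathbb E\,r_{f^*}(x)^2\ge v:=\Big(\frac{\epsilon\tau}{24H}\Big)^2.$$

The agent starts with $V=\mathcal F$ and uses $\beta^2=2\ln(6n2^n/\delta)$. If no hypothesis is exposed, it returns an optimal policy for $h$. Otherwise it runs $p$ for $O((K+\ln(n/\delta))/v)$ episodes, places one uniformly random step from each in a buffer (omitting blanks), and tests the buffer. If the test fires, it shrinks $V$ and repeats. If not, it returns an optimal policy for $h$.

There are at most $3n$ tests. By Lemma 2 and a Chernoff bound, with probability at least $1-\delta$ all are sound and, whenever $f^*$ is exposed, its load exceeds $K$. The agent therefore stops only when $f^*$ is not exposed. □

### 3.4. Lower Bounds

A masked star is hard to monitor because no single observation tells the learner which input deserves its memory. The next lemma is a version of the hide-and-seek bound of Shamir (2014). We prove it because we need it under only a one-sided bound on likelihood ratios.

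**Lemma 4.** *A learner with memory $S$ sweeps $T$ times through sites $1,\dots,m$. At each visit to site $j$, it makes a decision and then receives an independent observation with law $Q_j$. There is a site $i$ with the following property. For every distribution $Q'\le cQ_i$, replacing $Q_i$ by $Q'$ changes the law of each individual decision at site $i$ by at most $\sqrt{3cTS/m}$ in total variation.*

*Proof.* Let $Z_b$ be the memory after sweep $b$, and let $\xi_{b,j}$ be the observations. The observations of a sweep are independent of each other and of $Z_{b-1}$, so
$$\sum_jI(\xi_{b,j};Z_b\mid Z_{b-1})\le S\ln2.$$
Choose $i$ with $\sum_bI(\xi_{b,i};Z_b\mid Z_{b-1})\le TS\ln2/m$.

We use the triangular discrimination $\Delta(p,q)=\sum(p-q)^2/(p+q)$. It is convex in $p$ and satisfies $2\mathrm{TV}^2\le\Delta\le2d^2\le2\mathrm{KL}$. Given $Z_{b-1}$, let $P_b$ and $P_b'$ be the laws of $Z_b$ before and after the replacement. Let $P_b^\xi$ be its law given also $\xi_{b,i}=\xi$. Then $P'_b\le cP_b$, and
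$$\Delta(P_b',P_b)\le\mathbb E_{\xi\sim Q'}\Delta(P_b^\xi,P_b)\le2c\,\mathbb E_{\xi\sim Q_i}\mathrm{KL}(P_b^\xi\,\|\,P_b).$$
Averaging under the original process gives $\sum_b\mathbb E\,\Delta(P_b',P_b)\le2cTS\ln2/m$.

To combine the sweeps, let $\phi(u)=(u-1)^2/(u+1)$, so that $\Delta(p,q)=\mathbb E_q\,\phi(p/q)$ when $p\ll q$. For $u,w\ge0$,
$$\phi(uw)-\phi(u)-\phi'(u)\,u(w-1)=\frac{4u^2(w-1)^2}{(1+u)^2(1+uw)}\le4\phi(w),$$
because $u^2(1+w)\le(1+u)^2(1+uw)$. Take $u$ to be the likelihood ratio of $(Z_1,\dots,Z_{b-1})$ and $w$ the conditional ratio of $Z_b$. The linear term has mean zero under the original process.

Summing over $b$, the two laws of $(Z_1,\dots,Z_T)$ have $\Delta\le8cTS\ln2/m$, and hence $\mathrm{TV}^2\le3cTS/m$. In both processes, the decision at site $i$ in sweep $b$ is the same random function of $Z_{b-1}$. □

*Proof of the lower bound in Theorem 1(a).* Put $T=10B$ and $\lambda=1/(100T)$. Assume $\mathfrak m(2\epsilon)>0$. Proposition 1 gives a masked $2\epsilon$-star of size $m\ge\mathfrak m(2\epsilon)/(8000B)$ with leakage at most $\lambda$. Sweep $T$ times through its inputs, and let $i$ be the site from Lemma 4 for $Q_j=f_0(x_j)$.

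Consider the event that the prediction at $x_i$ is within $\epsilon$ of $f_0(x_i)$. Under $f_0$, its complement is a mistake. Under $f_i$, the event itself is a mistake. Under either hypothesis, the expected number of mistakes at $x_i$ is at most $B+T/10=T/5$. So the probability of the event, averaged over sweeps, is at least $0.8$ under $f_0$ and at most $0.2$ under $f_i$.

Pass from $f_0$ to $f_i$ in two steps. Changing the law at $x_i$ costs at most $\sqrt{3\kappa TS/m}$, by masking and Lemma 4. Changing the other laws costs at most $\sqrt{T\lambda}=0.1$. Hence $\sqrt{3\kappa TS/m}\ge1/2$, so $m\le120\kappa BS$. The claim follows. □

For the remaining bounds, we turn an $\epsilon$-star with leakage at most $\lambda\le\epsilon^4/16$ into *arms*. Choose an event $E_i$ whose probability under $f_i(x_i)$ exceeds its probability $q_i$ under $f_0(x_i)$ by at least $\epsilon^2/2$. Arm $i$ has input $x_i$ and reward
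$$\tfrac12\big(1+\mathbf 1[y\in E_i]-q_i\big).$$
Under $f_i$, arm $i$ has mean at least $1/2+\epsilon^2/4$, and every other arm has mean at most $1/2+\epsilon^2/8$. Say that a policy *neglects* arm $i$ if it plays that arm with probability at most $1/2$. Under $f_i$, such a policy is worse than playing arm $i$ by at least $\epsilon^2/16>\epsilon^2/20$.

*Proof of the lower bound in Theorem 1(b).* Put $T=10B$ and $\lambda=\min(\epsilon^4/16,\,1/(200T))$. Take a masked $\epsilon$-star of size $m\ge\mathfrak m(\epsilon)\lambda/8$ with leakage at most $\lambda$. We may assume $m\ge2$. Group its arms into $\lfloor m/2\rfloor$ pairs. Each pair is a start state with two actions, and the start states cycle through the pairs.

When $f^*=f_i$, the teacher plays arm $i$ in the state that offers it and tosses a fair coin in every other state. It supplies a trace after every episode.

At each visit, give the agent the teacher's choice and two independent outcomes from each of the two arms. This determines everything it would have observed. Let $Q_j$ be the law of these data in state $j$ when outcomes follow $f_0$ and the choice is a fair coin. Take the state supplied by Lemma 4 for the first $T$ sweeps.

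Every policy neglects at least one of this state's arms. So under the laws $Q_j$, some arm $i$ is neglected with probability at least $1/2$, averaged over sweeps. Under $f_i$, each neglect yields a valid trace, so this average is at most $0.2$.

Switch the two outcomes of arm $i$ to $f_i$, and fix the teacher's choice in that state to $i$. This multiplies probabilities by at most $2\kappa^2$, so Lemma 4 applies. Switching all other outcomes to $f_i$ then costs at most $\sqrt{2T\lambda}\le0.1$. Therefore
$$0.3\le\sqrt{6\kappa^2TS/\lfloor m/2\rfloor}+0.1 .$$
This gives $m=O(\kappa^2BS)$, and $\mathfrak m(\epsilon)\le8m/\lambda$ completes the proof. □

*Proof of the lower bound in Theorem 1(c).* Put $\lambda=\min(\epsilon^4/16,\,1/(100N^2))$. Take an $\epsilon$-star of size $m\ge\mathfrak s(\epsilon)\lambda/8$ with leakage at most $\lambda$. In the task, the agent spells out the index of an arm with $n$ binary actions, the last of which plays that arm. All other steps are blank, and unused indices give reward zero.

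Let $D_i$ be the event that arm $i$ is played during learning or is not neglected by the returned policy. At most $N+1$ of these events occur in any run. Under $f_i$, the event $D_i$ has probability at least $0.9$.

The runs under $f_i$ and $f_0$ can be coupled to agree until arm $i$ is first played, except with probability $N\sqrt\lambda\le0.1$. So every $D_i$ has probability at least $0.8$ under $f_0$. Hence $0.8m\le N+1$, which gives the claim. □

### 3.5. A Teacher Who Keeps Silent

The teacher in our lower bound is exactly optimal when the star has no leakage. Its only fault is that it also demonstrates when the agent is doing well. Call a teacher *discreet* if it supplies a trace exactly when that trace is valid.

**Proposition 2.** *With a discreet teacher, every task over every $\kappa$-regular class has an agent with* poly *memory that receives at most* poly *traces with probability at least $1-\delta$.*

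*Proof.* Use the agent of Theorem 1(b), but give the predictor a blank in every episode without a trace. Whether a trace is supplied depends only on the start state and $V$, for the given $f^*$ and teacher. The analysis therefore still applies, and its bound on valid traces does not depend on $\mathfrak m$.

The predictor now receives at most one sample per valid trace, and its state is a function of those samples. The agent stores the samples themselves, and stops updating if their number exceeds the bound. □

In summary, a teacher's verdict tells the agent which experiences to remember. Demonstrations alone suffice for all tasks exactly when masked stars are small.

## 4. Example Domain Classes

We now apply the characterization to the cases that the original theory left unresolved.

### 4.1. Combination Locks

Let $c$ be an unknown, possibly unsatisfiable, conjunction over $v$ Boolean variables. On input $x$, a lock opens with known probability $p$ if $c(x)$ holds, and with known probability $q$ otherwise. Only two outcome distributions occur, so stars have no leakage.

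When $p\ne q$, the unsatisfiable conjunction is the center of a star of size $2^v$, whose alternatives each accept one input. Autonomous learning is therefore inefficient. For apprentices there are three instructive cases.

**The ordinary lock** ($p=1$, $q=0$) is deterministic, so $\mathfrak m=0$.

**A lock that sometimes sticks** ($p=1/2$, $q=0$) has $\mathfrak m\le2v$. In a masked star, the center must accept every $x_j$, and the $i$th alternative must reject only $x_i$ among them. That alternative thus contains a literal that is false at $x_i$ and true at every other $x_j$. These literals are distinct. So this lock is efficiently learnable, although its outcomes overlap and the MB-partition rule of Walsh et al. does not apply.

**A lock that sometimes opens by accident** ($p=1$, $0<q\le1/2$) is $(1/q)$-regular, and its star of size $2^v$ is masked. Its two distributions are more than $2/3$ apart. Every MBP of accuracy $1/3$ therefore has
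$$B^2S\ge10^{-6}\,q\,2^v .$$
Even an inverse-polynomial accident rate rules out efficient prediction and, by Corollary 1, efficient apprenticeship learning.

### 4.2. Stochastic OOMDP Operators

Suppose states determine $v$ Boolean predicates. Each of $a$ actions has a known list of $w$ effects, which map states to next states. Each action also has at most $k$ unknown, pairwise disjoint conjunctive conditions. Every condition carries an unknown distribution over effects, and a known *default* distribution applies when no condition holds.

The agent sees only the next state, so different effects may be indistinguishable. We take all probabilities to be multiples of $1/\kappa$, which makes the class $\kappa$-regular.

**Proposition 3.** *If each default is a single effect, then for every $\epsilon$,*
$$\mathfrak m(\epsilon)\le16\,\kappa^2\,a\,k\,w^w(2v+1)^k .$$
*If defaults may be random, there is such a class with $a=k=1$, $w=\kappa=2$ and $\mathfrak m(2/3)\ge2^v$.*

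*Proof.* The second claim is the accidental lock with $q=1/2$.

For the first, distinct outcome distributions are at least $1/\kappa$ apart. Proposition 1 with $\lambda=1/(2\kappa^2)$ therefore gives a masked star of size at least $\mathfrak m(\epsilon)/(16\kappa^2)$ with no leakage. A point mass masks only itself, so $f_0(x_i)$ is never a point mass. In particular, each $x_i$ satisfies a condition of the center.

Group the inputs by their action, by this condition, and by the partition of the effects into blocks that give the same next state. There are at most $akw^w$ groups. Within a group, the center induces one distribution $p$ on the blocks, and $p$ is not a point mass.

Fix $i$ in a group, and consider the conditions of $f_i$ for this action that induce $p$. The input $x_i$ satisfies none of them, while every other input in the group satisfies one. From each of these conditions, choose a literal that is false at $x_i$. The disjunction of the chosen literals is false at $x_i$ and true on the rest of the group. Different indices thus give different clauses of at most $k$ literals, and there are at most $(2v+1)^k$ such clauses. □

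For constant $k$ and $w$, this answers the question of Walsh et al. about stochastic OOMDPs as far as traces and memory are concerned. Random and ambiguous effects can be learned efficiently when the defaults are deterministic. A single random default can make efficient learning impossible.

## 5. Related Work and Conclusions

The protocols and the reduction from prediction to apprenticeship come from Walsh et al. (2010), who built on mistake-bound learning (Littlestone, 1988) and KWIK learning (Li et al., 2008). Ross & Bagnell (2012) gave an agnostic reduction of a similar kind. Their guarantee concerns average performance, and our lower bounds on lifetime counts do not contradict it. Mistake bounds under noise without a memory limit appear in Ben-David et al. (2009) and Wu et al. (2023). Our shrinking of $V$ follows the halving algorithm, and a discreet teacher plays the part of an equivalence query (Angluin, 1988).

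Star numbers have been used to control active learning (Hanneke & Yang, 2015) and exploration (Foster et al., 2021a; 2021b). Theorem 1(c) and the unmasked form of Lemma 1 are close to the decoupling arguments in that work, and we include them so that the equivalence is self-contained. Lemma 4 adapts Shamir (2014), using a chain inequality in the spirit of Jayram (2009). To our knowledge, the masked star number, the predictor whose memory matches it, and the resulting equivalences are new.

Other work on bounded memory addresses different questions. Garg et al. (2021) and two recent preprints (arXiv:2612.49123; arXiv:2612.50783) study sample–memory tradeoffs for noisy labels on independent inputs from a fixed distribution. Gonen et al. (2020) relate bounded-memory learning to statistical query dimension. Srinivas et al. (2022) and Peng & Zhang (2023) study regret against unstructured experts. Our result concerns lifetime mistake bounds on arbitrary input sequences, and gives upper and lower bounds for each regular class.

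Three questions remain open here: whether the upper bounds survive when inputs and start states are chosen in response to earlier outcomes, what replaces masking for classes that are not polynomially regular, and when the learners can run in polynomial time.

We have shown that, with polynomial memory, mistake-bounded prediction is necessary as well as sufficient for apprenticeship learning across the tasks of a class, and that the masked star number characterizes both. Such an apprentice can go beyond autonomous exploration when the environment supplies decisive outcomes or when the teacher signals that the agent is wrong. With neither, it can learn exactly the classes that it could have explored alone.
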